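# Limits of testing for publication bias under the Copas selection model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan et al. (2020) proposed a sup-score test for publication bias under the Copas selection model and reported simulations suggesting that it is close to optimal. We determine how far it can be improved. We assume that the heterogeneity variance is positive, that the published standard errors have a density bounded above and below on a compact interval, and that the publication probability is bounded away from zero and nondecreasing in precision. With $n$ studies, the smallest Kullback–Leibler distance from the random-effects model that can be detected uniformly is $\{3+o(1)\}\log\log n/(2n)$. The likelihood ratio test attains this boundary, and its null statistic grows like $3\log\log n$. The corresponding distance for the score test on a fixed compact grid is of order $n^{-1/2}$. We also find the exponent of the smallest detectable number of suppressed studies. The score test misses that exponent on every grid, even when given the true selection parameters.

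## 1 Introduction

A meta-analysis can only combine the studies that are available, so it matters whether their availability depended on their results. The usual diagnostics look for a relation between effect estimates and standard errors (Egger et al., 1997). The selection model of Copas and Shi (2000) describes the publication process itself. A latent variable decides publication, a correlation $\rho$ links it to the sampling error, and two parameters $(\gamma_0,\gamma_1)$ set the publication probabilities.

Testing in this model is irregular, because $(\gamma_0,\gamma_1)$ drop out of the likelihood when $\rho=0$. Following Davies (1977), Duan et al. (2020) maximized the score statistic for $\rho$ over a grid of $(\gamma_0,\gamma_1)$. They took the score test at the true $(\gamma_0,\gamma_1)$ as a benchmark for the best attainable power, and found in simulations that a few grid points nearly match it.

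Existing theory does not say whether that benchmark is the best attainable. The optimality results of Andrews and Ploberger (1994) concern weighted average power as the tested parameter tends to zero. Work on Gaussian selection models has treated computation (Ning et al., 2017), singular information (Rotnitzky et al., 2000) and minimax estimation (Song, 2026). Elliott et al. (2022), Faridani (2025) and Schimmack (2026) study the power to detect selective reporting in other models. None of these works gives the detection boundary of the Copas model.

The difficulty is that the model approaches the null hypothesis in three ways. The correlation can be small, suppression can be rare, or suppression can be confined to the least precise studies. A score for $\rho$ on a compact grid is designed for the first way only.

In this paper we treat all three together, under conditions (A1)–(A3) of Section 2.1. We prove a lower bound for all tests, with its exact constant, and show that the likelihood ratio test attains it. The score test on a fixed compact grid can need nearly the square of the necessary number of studies. When suppression is rare, a polynomial loss remains for every grid, including the benchmark of Duan et al.

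The closest theoretical precedents come from mixture models. Hartigan (1985) discovered that the likelihood ratio diverges for a normal mixture with unbounded mean. Bickel and Chernoff (1993) and Liu and Shao (2004) found its iterated-logarithm rate, and Hall and Stewart (2005) studied the resulting power. Our result on rare suppression is an analogue, for deleted observations, of the sparse-mixture boundaries of Ingster (1997) and Donoho and Jin (2004).

Section 2 gives the model, the tests and the detection boundary. Section 3 compares the score test with that boundary, and Section 4 discusses the scope of the results. The proofs are in Appendices A–D.

## 2 Method

### 2.1 Copas selection model

A study with standard error $s$ yields $Y=\mu+\tau e+s\epsilon$. It is published when $\delta>-u(s)$, where $u(s)=\gamma_0+\gamma_1/s$. The variables $e,\epsilon,\delta$ are jointly normal with standard margins, $\operatorname{corr}(\epsilon,\delta)=\rho$, and $e$ is independent of the other two. As in Duan et al. (2020), $s^2$ is taken to be the within-study variance.

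Write $\nu=(\mu,\tau^2)$ and $\theta=(\nu,\rho,\gamma_0,\gamma_1)$. Let $p_\nu(y\mid s)$ be the $N(\mu,\tau^2+s^2)$ density, and set
$$x=\frac{y-\mu}{\sqrt{\tau^2+s^2}},\qquad r(s)=\frac{\rho s}{\sqrt{\tau^2+s^2}}.$$
A published estimate has conditional density
$$p_\theta=p_\nu(1+g_\theta),\qquad g_\theta=\frac{\Phi\{(u+rx)/\sqrt{1-r^2}\}-\Phi(u)}{\Phi(u)}.\tag{2.1}$$

We observe $n$ independent published pairs $(Y_i,S_i)$ and assume the following throughout.

* **(A1)** The $S_i$ have a fixed density on $[s_-,s_+]$, where $0<s_-<s_+<\infty$. The density is bounded above and away from zero.
* **(A2)** $\nu$ lies in a nondegenerate compact rectangle $V\subset\mathbb R\times(0,\infty)$. Likelihoods are maximized with $\nu\in V$.
* **(A3)** $|\rho|\le1$, $\gamma_1\ge0$ and $u_0:=u(s_+)\ge-b$, for a fixed $b>0$.

Thus every study is published with probability at least $\Phi(-b)$. Let $\Theta_3$ be this whole parameter space, and define the submodels
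$$\Theta_1=\Theta_3\cap\{\gamma_1\le b\},\qquad \Theta_2=\Theta_3\cap\{u_0\le b\}.$$
Suppression can be arbitrarily rare in $\Theta_1$. In $\Theta_2$ it can be confined to an arbitrarily narrow range of standard errors.

Let $P_\theta$ and $P_\nu$ be the laws of one pair with and without selection. We measure the distance from the null hypothesis by
$$K(\theta)=\inf_{\nu'\in V}\mathrm{KL}(P_\theta\,\|\,P_{\nu'}).$$
Its order is explicit. Put $r_0=r(s_+)$, $U=1+b+u_0$, and
$$t=\frac{2r_0u_0}{1+r_0^2},\qquad h=\frac1{1+\gamma_1U+\rho^2U^2}.\tag{2.2}$$

**Proposition 1.** *Under (A1)–(A3), uniformly over $\Theta_3$,*
$$K(\theta)\asymp \frac{h\rho^2}{(1+|t|)^2}\exp\Big(-\frac{u_0^2}{1+r_0^2}\Big).$$

The proof locates the information about selection in the funnel plot. It lies at standardized residuals $x=-t+O(1)$, among studies whose precision is within $O(h)$ of the lowest.

### 2.2 Testing for publication bias

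Let $\lambda=\phi/\Phi$ and $a_\gamma(s)=s\lambda(\gamma_0+\gamma_1/s)$. Let $\hat\nu=(\hat\mu,\hat\tau^2)$ be the null maximum likelihood estimator, and put $\hat w_i=(\hat\tau^2+S_i^2)^{-1}$. For a nonempty grid $\Gamma\subset\mathbb R\times[0,\infty)$, the statistic of Duan et al., standardized by the expected efficient information given the $S_i$, is
$$T_n=\sup_{\gamma\in\Gamma}\frac{\big[\sum_i\hat w_i\{a_\gamma(S_i)-\bar a_\gamma\}Y_i\big]^2}{\sum_i\hat w_i\{a_\gamma(S_i)-\bar a_\gamma\}^2}.\tag{2.3}$$
Here $\bar a_\gamma$ is the $\hat w$-weighted mean of the $a_\gamma(S_i)$. The grid $\{(0,0)\}$ gives the random-effects form of Egger's statistic.

By the *score test* we mean (2.3) with the bootstrap calibration of Duan et al. A fixed number of bootstrap samples is drawn by resampling the $S_i$ and generating outcomes from $p_{\hat\nu}$. The test rejects when the fraction of bootstrap statistics exceeding $T_n$ is at most $\alpha\in(0,1)$.

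We compare it with two likelihood ratio tests. With $\ell_n$ the conditional log-likelihood, define
$$\Lambda_{n,k}=\sup_{\theta\in\Theta_k}\ell_n(\theta)-\ell_n(\hat\nu),\qquad k=1,2,3.$$
For a fixed $\varepsilon>0$, define also
$$\Lambda_n^*=\sup_{\theta\in\Theta_3}\{\ell_n(\theta)-(1+\varepsilon)\operatorname{pen}(\theta)\}-\ell_n(\hat\nu),$$
where $\operatorname{pen}(\theta)=\log\big[(1+|t|)\{1+\log(1/h)\}\big]$. The use of an additive penalty that varies with the alternative follows multiscale testing (Dümbgen and Spokoiny, 2001).

### 2.3 Asymptotic results

Let
$$\mathcal A_{n,k}(\kappa)=\{\theta\in\Theta_k:\ 2nK(\theta)\ge\kappa\log\log n\}.$$

**Theorem 1 (lower bound).** *Assume (A1)–(A3). Let $k\in\{1,2,3\}$, $0<\kappa<k$ and $\nu\in V$. Every sequence of tests $\Psi_n$ satisfies*
$$\limsup_{n\to\infty}\Big\{\inf_{\theta\in\mathcal A_{n,k}(\kappa)}E_\theta\Psi_n-E_\nu\Psi_n\Big\}\le0.$$
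*This remains true when $\nu$ and the law of the $S_i$ are known.*

**Theorem 2 (attainment).** *Assume (A1)–(A3), and let $k\in\{1,2,3\}$.*

*(a) Under every $P_\nu$, $\ 2\Lambda_{n,k}/\log\log n\to k$ in probability.*

*(b) Let $k<\kappa'<\kappa$. The test that rejects when $2\Lambda_{n,k}>\kappa'\log\log n$ has type I error tending to zero uniformly over $V$. Its power tends to one uniformly over $\mathcal A_{n,k}(\kappa)$.*

The constants count the places where selection can appear. A sample of size $n$ resolves about $(\log n)^{1/2}$ values of $t$ and about $\log n$ scales of $h$. Twice the logarithms of these counts are $\log\log n$ and $2\log\log n$. The full model pays their sum.

The penalized statistic pays this price only where it is needed.

**Theorem 3 (penalized test).** *Assume (A1)–(A3). For each $\alpha\in(0,1)$ there is a constant $q_\alpha$ such that*
$$\limsup_{n\to\infty}\ \sup_{\nu\in V}P_\nu(\Lambda_n^*>q_\alpha)\le\alpha.$$
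*This test has power tending to one along every sequence $\theta_n\in\Theta_3$ with*
$$nK(\theta_n)\to\infty\quad\text{and}\quad nK(\theta_n)\ge(1+2\varepsilon)\operatorname{pen}(\theta_n).$$
*Moreover, $\operatorname{pen}(\theta)\le\{k/2+o(1)\}\log\log n$ uniformly over $\theta\in\Theta_k$ with $nK(\theta)\ge1$.*

One test therefore comes within a factor $1+2\varepsilon$ of all three boundaries. On compact parameter sets the penalty is bounded, and the test is consistent whenever $nK\to\infty$.

## 3 Power analysis of the score test

Call a test *blind* along $\theta_n$ if its rejection probability differs by $o(1)$ from that under the null law with the same $(\mu,\tau^2)$. Let
$$\beta(\theta)=|E_\theta Y-\mu|=|\rho|\,E\,a_\gamma(S)$$
be the mean bias of a published estimate.

**Theorem 4.** *Assume (A1)–(A3), and let $\theta_n\in\Theta_3$.*

*(a) Let $\Gamma$ be fixed and compact. The score test has power tending to one if $\sqrt n\,\beta(\theta_n)\to\infty$. It is blind if $\sqrt n\,\beta(\theta_n)\to0$.*

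*(b) Let $\Gamma_n\subset\mathbb R\times[0,\infty)$ be arbitrary nonempty, nonrandom grids, possibly infinite and possibly depending on $\theta_n$. The score test is blind if $\sqrt n\,(\log n)\,\lambda(u_0)\to0$ along $\theta_n$.*

### 3.1 Power with a fixed grid

**Corollary 1.** *Assume (A1)–(A3), and let $\Gamma$ be fixed and compact. If $\sqrt n\,d_n\to\infty$, the score test has power tending to one uniformly over $\{\theta\in\Theta_3:K(\theta)\ge d_n\}$. If $d_n>0$ and $\sqrt n\,d_n\to0$, it is blind along some $\theta_n\in\Theta_2$ with $K(\theta_n)\ge d_n$.*

The extremal example has $\rho=1$, $u_0=0$ and $\gamma_1$ large. The likelihood ratio test detects it with order $\gamma_1\log\log\gamma_1$ studies, whereas the score test needs order $\gamma_1^2$. The first half of the corollary shows that the loss is never more than quadratic.

### 3.2 Power when the selection parameters are known

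The next example shows that no choice of grid makes the score test optimal.

**Corollary 2 (the smallest detectable file drawer).** *Assume (A1)–(A3). Fix $\nu$, $\rho\ne0$, $\gamma_1\ge0$ and $\zeta\in(0,1)$. Choose $\gamma_0$ so that $1-\Phi(u_0)=n^{\zeta-1}$. The expected number of studies suppressed while $n$ are published is then $n^{\zeta+o(1)}$. Put*
$$\zeta^*=\frac12\Big(1-\frac{\rho^2s_+^2}{s_+^2+\tau^2}\Big).$$

*(a) If $\zeta<\zeta^*$, every test is blind.*

*(b) If $\zeta>\zeta^*$, the tests of Theorem 2 with $k=3$ and of Theorem 3 have power tending to one.*

*(c) If $\zeta<1/2$, the score test is blind for every sequence of grids in Theorem 4(b). This includes the grid consisting of the true $(\gamma_0,\gamma_1)$.*

For example, $\rho=0.8$, $\tau^2=0.01$ and $s_+=1$ give $\zeta^*\approx0.18$. For every $\zeta\in(\zeta^*,1/2)$, the score test that knows the selection parameters is blind, while a likelihood ratio test that does not know them is consistent.

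## 4 Discussion

Under (A1)–(A3), the uniform detection distance of the fixed-grid score test can be reduced from order $n^{-1/2}$ to $\{3+o(1)\}\log\log n/(2n)$, and no further. The loss arises because (2.3) responds to a shift in the mean outcome. Rare suppression moves the mean very little, but it visibly thins one tail.

Theorem 4(a) also gives a guarantee for the score test: it detects every alternative in $\Theta_3$ whose mean bias is large compared with $n^{-1/2}$. The improvement proved here concerns evidence that selection took place, including selection that has little effect on the mean.

The results are asymptotic, and $\log\log n$ grows slowly. The threshold in Theorem 2 is therefore not a recommended critical value for a small meta-analysis. We have not treated $\tau=0$, discretely distributed standard errors or non-normal random effects.

## Appendix A. Geometry of the model

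Positive constants $c,C$ depend only on the quantities in (A1)–(A3), on any fixed grid, and on fixed tuning constants. Stochastic order symbols are uniform in the parameters. We write $L=\log n$, $\|g_\theta\|^2=E_\nu g_\theta^2$, $D(\theta)=\mathrm{KL}(P_\theta\|P_\nu)$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

### A.1 Elementary bounds

By (A3), $-1\le g_\theta\le C$, so every conditional moment of $Y$ is uniformly bounded. For $-1\le y\le C$,
$$(1+y)\log(1+y)-y\asymp(\sqrt{1+y}-1)^2\asymp y^2,\qquad(1+y)\log^2(1+y)\le Cy^2.$$
Hence
$$D(\theta)\asymp H^2(P_\theta,P_\nu)\asymp\|g_\theta\|^2,\qquad \operatorname{Var}_\theta\log(1+g_\theta)\le C\|g_\theta\|^2.\tag{A.1}$$

For the normal model, $\mathrm{KL}(P_\nu\|P_{\nu'})\asymp H^2(P_\nu,P_{\nu'})\asymp|\nu-\nu'|^2$ on $V$. The $\nu$-derivatives of $\log p_\nu$ of any fixed order are bounded by $C(1+y^2)$. With $m(\theta)=E_\nu\{|g_\theta|(1+Y^2)\}$, it follows that
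$$E_\theta\log(p_\nu/p_{\nu'})\ge c|\nu-\nu'|^2-Cm(\theta)|\nu-\nu'|.\tag{A.2}$$
Sobolev's inequality on $V$, applied to the centered gradient of $\ell_n$, gives
$$\sup_{\nu'\ne\nu}\frac{|\ell_n(\nu)-\ell_n(\nu')-nE_\theta\log(p_\nu/p_{\nu'})|}{|\nu-\nu'|}=O_P(\sqrt n)\tag{A.3}$$
under $P_\theta$. Since $\ell_n(\hat\nu)\ge\ell_n(\nu)$, these two bounds imply
$$|\hat\nu-\nu|=O_P\{n^{-1/2}+m(\theta)\}.\tag{A.4}$$

### A.2 Separation from the nuisance parameters

**Lemma 1.** *Suppose $a,a'\ge0$ and that $a(s)/s$ and $a'(s)/s$ are nondecreasing. Under any law of $S$ on $[s_-,s_+]$,*
$$\operatorname{Cov}\{a(S),a'(S)\}\ge Ea(S)\,Ea'(S)\,\frac{\operatorname{Var}S}{(ES)^2}.$$

*Proof.* The function $a(s)-sEa/ES$ has mean zero and changes sign at most once, from negative to positive. Its covariance with any nondecreasing function is therefore nonnegative. Thus $\operatorname{Cov}(a,a')\ge(Ea/ES)\operatorname{Cov}(S,a')$. The same argument gives $\operatorname{Cov}(a',S)\ge(Ea'/ES)\operatorname{Var}S$. ∎

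Since $\lambda$ is decreasing, Lemma 1 applies to every $a_\gamma$ with $\gamma_1\ge0$. In particular, for any law with $\operatorname{Var}S\ge c$,
$$Ea_\gamma(S)^2\le C\operatorname{Var}a_\gamma(S).\tag{A.5}$$

**Lemma 2.** *For $\theta\in\Theta_3$ and $\nu'\in V$,*
$$H(P_\theta,P_{\nu'})\ge c(|\nu-\nu'|+\|g_\theta\|).$$
*Consequently $K(\theta)\asymp\|g_\theta\|^2$.*

*Proof.* Write $H=H(P_\theta,P_{\nu'})$, and let $H(s)$ be the Hellinger distance between the conditional laws, so that $EH(S)^2=H^2$. By Cauchy–Schwarz, their first three moments, and hence their first three cumulants, differ by at most $CH(s)$.

The conditional cumulant generating function under $P_\theta$ is
$$\xi\mapsto\mu\xi+(\tau^2+s^2)\xi^2/2+\log\Phi(u+\rho s\xi)-\log\Phi(u).$$
Therefore each of
$$\mu-\mu'+\rho S\lambda(u),\qquad \tau^2-\tau'^2+\rho^2S^2\lambda'(u),\qquad\rho^3S^3\lambda''(u)$$
has $L^2$ norm at most $CH$. The first bound and (A.5) give $\|\rho\lambda(u)\|\le CH$, and then $|\mu-\mu'|\le CH$.

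From $\lambda'=-\lambda(u+\lambda)<0$ we obtain $\lambda''=\lambda'^2/\lambda-\lambda(1+\lambda')$. Hence $\lambda'^2\le\lambda(\lambda+|\lambda''|)$, and so
$$\rho^2|\lambda'|\le|\rho|\lambda+|\rho^3\lambda''|.$$
The other two bounds now give $|\tau^2-\tau'^2|\le CH$. The triangle inequality and (A.1) give $\|g_\theta\|\le CH$. The last assertion follows from $\mathrm{KL}\ge H^2$ and $K\le D$. ∎

### A.3 Location of the information

Let $z=1/s-1/s_+$. By (A1), its density is bounded above and below on an interval $[0,z_+]$.

**Lemma 3.** *There is $c_1>0$ such that, with*
$$F_{h,t}(z,x)=h^{-1/2}\exp\big(x^2/4-c_1|x+t|-c_1z/h\big),$$
*every $\theta\in\Theta_3$ satisfies*
$$|g_\theta|\le C\|g_\theta\|F_{h,t},\qquad \|g_\theta\|^2\asymp\frac{h\rho^2}{(1+|t|)^2}e^{-u_0^2/(1+r_0^2)}.$$
*Moreover,*
$$E_\nu(F_{h,t}F_{h',t'})\le Ce^{-|\log(h/h')|/2-c_1|t-t'|/2},\qquad m(\theta)\le C\sqrt h\,\|g_\theta\|.\tag{A.6}$$

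*Proof.* The case $\rho=0$ is trivial, and by reflection in $x$ we may take $\rho>0$. Regard $r$ and $u$ as functions of $z$. Then $u=u_0+\gamma_1z$, $r\asymp\rho$, $-dr/dz\asymp\rho$, and $r$ is bounded away from one. Define
$$\psi(z)=\frac{u^2}{1+r^2},\qquad t_z=\frac{2ru}{1+r^2},\qquad A(z)=\frac{re^{-\psi(z)/2}}{1+|t_z|}.$$

*Step 1: fixed $z$.* Let $G(x)$ be the numerator of $g_\theta$ in (2.1). We show that
$$|G(x)|\le CA(z)e^{x^2/4-|x+t_z|},\qquad\int G^2\phi\ge cA(z)^2.\tag{A.7}$$
Put $v=(1-r^2)/(1+r^2)\in[c,1]$. Completing the square gives
$$G'(x)=\frac{re^{-\psi/2}}{\sqrt{2\pi(1-r^2)}}\exp\Big\{\frac{x^2}4-\frac{(x+t_z)^2}{4v}\Big\}.$$
The only zero of $G$ is $x_*=-ru/(1+\sqrt{1-r^2})$, and $|x_*|\le|t_z|$.

Suppose first that $t_z<1$. Then $|t_z|\le C$ by (A3). Integrating from $x_*$ gives $|G(x)|\le CA(z)e^{C|x|}$. Also $G'\ge cA(z)$ on $[-1,1]$. These facts imply (A.7).

Now suppose $t_z\ge1$, so that $u\ge1$ and $A(z)\asymp e^{-\psi/2}/u$. For $x\ge x_*$,
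$$0\le G(x)\le1-\Phi(u)\le CA(z)e^{-t_z^2/8}\le CA(z)e^{x^2/4-(x+t_z)^2/16}.$$
For $x<x_*$, integrate the bound $G'(y)\le Cre^{-\psi/2}e^{-t_zy/2-t_z^2/4}$ over $[x,\infty)$. This gives $|G(x)|\le CA(z)e^{x^2/4-(x+t_z)^2/4}$, completing the upper bound.

For the lower bound, take $x\in[-t_z-2,-t_z-1]$. The interval $[x,x+1/t_z]$ lies to the left of $x_*$. On it, $y^2\ge x^2-6$ and $|y+t_z|\le2$. Integrating $G'$ there gives $|G(x)|\ge cA(z)e^{x^2/4}$, which proves (A.7).

*Step 2: dependence on $z$.* With $w=\gamma_1z$,
$$\psi(z)-\psi(0)=\frac{2u_0w+w^2}{1+r^2}+u_0^2\Big(\frac1{1+r^2}-\frac1{1+r_0^2}\Big).$$
The last term is of order $\rho^2u_0^2z$. Also $2u_0w+w^2\ge2Uw-(1+b)^2$, $u_0^2\ge U^2/2-(1+b)^2$ and $|u_0|\le CU$. Hence
$$\psi(z)-\psi(0)\ge cz/h-C\quad\text{for all }z,\qquad \psi(z)-\psi(0)\le C\quad\text{for }z\le h.$$
Similarly, $|t_z-t|\le w+C\rho|u_0|z\le Cz/h$. It follows that $A(z)\le CA(0)e^{-cz/h}$ for all $z$, and that $A(z)\ge cA(0)$ for $z\le h$.

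For $c_1\le1$ we have $e^{-|x+t_z|}\le e^{-c_1|x+t|+Cc_1z/h}$. Choose $c_1$ small and recall that $\Phi(u)\asymp1$. Then (A.7) yields
$$|g_\theta|\le CA(0)\sqrt h\,F_{h,t},\qquad\|g_\theta\|^2\ge chA(0)^2.$$

Finally, integration in $z$ gives
$$E_\nu(F_{h,t}F_{h',t'})\le C\frac{\sqrt{hh'}}{h+h'}\int e^{-c_1|x+t|-c_1|x+t'|}\,dx$$
and $E_\nu\{F_{h,t}(1+Y^2)\}\le C\sqrt h$. In particular $\|F_{h,t}\|\le C$, so $\|g_\theta\|^2\asymp hA(0)^2$. All the assertions follow. ∎

Lemmas 2 and 3 prove Proposition 1.

## Appendix B. Proof of Theorem 1

Fix $\nu$ and $\kappa<\kappa'<\kappa''<k$. Put $D_n=\kappa'\log L/(2n)$ and $R=s_+^2/(s_+^2+\tau^2)$. Take grids with spacing $\sqrt{\log L}$ for
$$\log(1/h)\in[L/4,L/2],\qquad t\in[\sqrt{RL}/4,\sqrt{RL}/2].$$

*Step 1: construction.* For large $n$ we construct alternatives with nuisance parameter $\nu$ and $D(\theta)=D_n$. The function $D$ is continuous by dominated convergence, and its order is given by (A.1) and Lemma 3.

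For $k=3$, fix a grid pair $(h,t)$ and let $u_0$ range over $[\sqrt L/2,2\sqrt L]$. Since $t/u_0\le2\sqrt R/(1+R)$, the equations (2.2) determine $\rho\in[c,1]$ and $\gamma_1>0$ continuously in $u_0$. At the left endpoint $D\ge cn^{-3/4}/L$, and at the right endpoint $D\le Cn^{-2}$. Some intermediate value gives $D=D_n$.

For $k=1$, set $\gamma_1=0$ and use only the grid for $t$. The same argument applies, now with $h\asymp1/L$.

For $k=2$, set $u_0=0$ and use only the grid for $h$. Vary $\rho$ over $[0,1]$, choosing $\gamma_1$ to keep $h$ fixed. Since $D\asymp h\rho^2$, some $\rho$ gives $D=D_n$.

In each case we obtain $\theta_1,\dots,\theta_N\in\Theta_k$ with $N\ge cL^{k/2}/\log L$ and $h\le C/L$. By (A.2) and (A.6),
$$K(\theta_j)\ge D_n-Cm(\theta_j)^2\ge D_n(1-C/L).$$
Thus every $\theta_j$ lies in $\mathcal A_{n,k}(\kappa)$ for large $n$. The spacing of the grids and Lemma 3 give
$$\max_{j\ne j'}n|E_\nu g_{\theta_j}g_{\theta_{j'}}|\le C(\log L)e^{-c\sqrt{\log L}}\to0.\tag{B.1}$$

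*Step 2: truncated second moment.* Let $Z_j$ be the $n$-sample likelihood ratio of $\theta_j$ to $\nu$. Under $\theta_j$, the variable $\log Z_j$ has mean $(\kappa'/2)\log L$ and variance $O(\log L)$, by (A.1). Set
$$W=\frac1N\sum_jZ_j\mathbf 1\{Z_j\le L^{\kappa''/2}\}.$$
Chebyshev's inequality gives $E_\nu W\to1$. By (B.1),
$$E_\nu W^2\le\frac{L^{\kappa''/2}}N+\max_{j\ne j'}(1+E_\nu g_{\theta_j}g_{\theta_{j'}})^n\to1.$$
Hence $W\to1$ in $L^2$. The difference $N^{-1}\sum_jZ_j-W$ is nonnegative with mean $o(1)$, so $N^{-1}\sum_jZ_j\to1$ in $L^1$. Therefore $N^{-1}\sum_jE_{\theta_j}\Psi_n-E_\nu\Psi_n\to0$ for all tests $\Psi_n$. ∎

## Appendix C. Proofs of Theorems 2 and 3

### C.1 A likelihood ratio inequality

We use three published results. All suprema in our application reduce to countable ones, by continuity in $\theta$.

**(E1)** A VC-subgraph class of index at most $d$ with envelope $F$ has $L^2(P)$ covering number at most $C_d\eta^{-2d}$ at radius $\eta\|F\|$, for $0<\eta<1$. It also satisfies
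$$E\sup_f\Big|\sum_{i\le n}\{f(X_i)-Pf\}\Big|\le C_d\sqrt n\,\|F\|.$$
Composition with a monotone function preserves the VC property. See van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1, Lemma 2.6.18).

**(E2)** Let $W=\sup_f|\sum_{i\le n}f(X_i)|$, over centered functions bounded by $B$ with variances at most $\sigma^2$. For $v\ge n\sigma^2+2BEW$ and $y>0$,
$$P(W\ge EW+y)\le\exp\Big\{-\frac y{2B}\log\Big(1+\frac{By}v\Big)\Big\}.$$
This follows from the Bennett-type inequality of Bousquet (2002).

**(E3)** The real field with $\exp$ and $\Phi$ is o-minimal, because both functions are Pfaffian (Wilkie, 1999). Every family of sets defined by a single formula in an o-minimal structure has finite VC dimension (Laskowski, 1992).

The next lemma combines the device of mixing with the null density (see van de Geer, 2000) with an envelope for normalized likelihood ratios, as used by Gassiat and van Handel (2014). We need its exponent to be arbitrarily close to one.

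**Lemma 4.** *Let $X_1,\dots,X_n$ be independent with law $P$. Let $\mathcal F$ be a VC-subgraph class of index at most $d$, and let $\|F\|\le B$. Suppose every $f\in\mathcal F$ satisfies*
$$-1\le f\le B,\qquad|Pf|\le1/n,\qquad|f|\le\max(\|f\|,n^{-1/2})F.$$
*For each $\eta\in(0,1/3)$ there is $q_0=q_0(\eta,B,d)$ such that, for $q\ge q_0$,*
$$P\Big[\sup_{f\in\mathcal F}\sum_i\log\{1+f(X_i)\}>q\Big]\le e^{-(1-3\eta)q}.$$

*Proof.* Constants here depend on $\eta,B,d$. Let $\varphi(y)=\log\{1+(1-\eta)y\}$ and $Q(f)=\sum_i\varphi\{f(X_i)\}$. Concavity gives $\varphi(y)\ge(1-\eta)\log(1+y)$. It therefore suffices to bound the probability that $\sup_fQ(f)>(1-\eta)q$.

On $[-1,B]$, the function $\varphi$ is Lipschitz and $\varphi(y)\le(1-\eta)y-cy^2$. Hence
$$EQ(f)\le1-cn\|f\|^2,\qquad Ee^{Q(f)}\le e.$$
For $\delta\ge n^{-1/2}$, (E1) gives
$$E\sup_{\|f\|\le\delta}|Q(f)-EQ(f)|\le C\sqrt n\,\delta.\tag{C.1}$$

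Put $\delta_j^2=4^jC_0q/n$, with $C_0$ large. For $j\ge1$, (C.1) and (E2) show that $Q(f)\ge0$ for some $f$ with $\delta_{j-1}<\|f\|\le\delta_j$ has probability at most $e^{-cn\delta_j^2}$. We fix $C_0$ so that these probabilities sum to at most $e^{-q}$.

By (E1), the remaining class $\{\|f\|\le\delta_0\}$ contains an $n^{-1/2}$-net with at most $Cq^d$ points. Consider pairs $f,f'$ in this class with $\|f-f'\|\le n^{-1/2}$. The derivative of $\varphi(y)-(1-\eta)y$ is bounded by $C|y|$, so
$$|EQ(f)-EQ(f')|\le2+Cn\delta_0\|f-f'\|\le C\sqrt q.$$
The supremum of the centered differences $Q(f)-Q(f')$ has mean at most $C\sqrt q$, by (C.1). We may apply (E2) to it with $v=C\sqrt q$ and $y=\eta q/2$. For large $q$, all these pairs therefore satisfy $|Q(f)-Q(f')|\le\eta q$, except with probability $e^{-cq\log q}\le e^{-q}$.

Outside the two exceptional events, $\sup_fQ(f)>(1-\eta)q$ forces $Q>(1-2\eta)q$ at a net point. By Markov's inequality this has probability at most $Cq^de^{-(1-2\eta)q}$. The lemma follows for large $q$. ∎

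### C.2 The null hypothesis

Partition $\Theta_3$ into the cells
$$\mathcal C_{jl}=\{\theta:\lfloor\log(1/h)\rfloor=j,\ \lfloor t\rfloor=l\},\qquad j\ge0,\ l\in\mathbb Z.$$
Define also the set $\mathcal C_\infty=\{\theta\in\Theta_3:u_0>5\sqrt L\text{ or }\gamma_1>n^3\}$.

**Lemma 5.** *Let $\nu_0\in V$ and $\eta\in(0,1/3)$. There are events $\mathcal E_n$ with $P_{\nu_0}(\mathcal E_n)\to1$ such that*
$$P_{\nu_0}\Big[\mathcal E_n,\ \sup_{\theta\in\mathcal C}\{\ell_n(\theta)-\ell_n(\nu_0)\}>q\Big]\le e^{-(1-3\eta)q}$$
*for $n\ge n_0$ and $q\ge q_0(\eta)$, whenever $\mathcal C$ is a cell or $\mathcal C_\infty$. The convergence and the constants are uniform in $\nu_0$ and $\mathcal C$.*

*Proof.* *Step 1: distant nuisance parameters.* The functions $\log\{(1+p_\theta/p_{\nu_0})/2\}$ form a VC-subgraph class by (E3), with envelope $C(1+y^2)$. Each is at least $\frac12\log(p_\theta/p_{\nu_0})$. Its null mean is at most
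$$-H^2\{P_{\nu_0},(P_{\nu_0}+P_\theta)/2\}\le-cH^2(P_{\nu_0},P_\theta)\le-c|\nu-\nu_0|^2,$$
by Lemma 2. Thus (E1) gives
$$\sup_{\theta:\,|\nu-\nu_0|>n^{-1/5}}\{\ell_n(\theta)-\ell_n(\nu_0)\}\le-cn^{3/5}+O_P(\sqrt n).$$

Let $x_0$ be the residual standardized under $\nu_0$, and put $\mathcal B=\{|x_0|\le2\sqrt L,\ z\ge n^{-2}\}$. Let $\mathcal E_n$ be the event that the last supremum is nonpositive and all observations lie in $\mathcal B$. Since $P_{\nu_0}(\mathcal B^c)\le Cn^{-2}$, its probability tends to one.

*Step 2: nearby nuisance parameters.* Suppose $|\nu-\nu_0|\le n^{-1/5}$, and put $f_\theta=(p_\theta/p_{\nu_0}-1)\mathbf 1_{\mathcal B}$. We verify the hypotheses of Lemma 4 with $P=P_{\nu_0}$. Treating $n$ and $\nu_0$ as real parameters in (E3) gives a uniform VC index.

We have $|x-x_0|\le Cn^{-1/5}(1+|x_0|)$ and $p_\theta\le Cp_\nu$. So $P_\theta(\mathcal B^c)+P_{\nu_0}(\mathcal B^c)\le1/n$ for large $n$. This gives $|Pf_\theta|\le1/n$ and $H^2(P_\theta,P_{\nu_0})\le\|f_\theta\|^2+1/n$. By Lemma 2,
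$$\|g_\theta\|+|\nu-\nu_0|\le C\max(\|f_\theta\|,n^{-1/2}).\tag{C.2}$$

On $\mathcal B$ we have $|p_\nu/p_{\nu_0}-1|\le C|\nu-\nu_0|(1+x_0^2)\le1$. Hence $-1\le f_\theta\le C$ and
$$|f_\theta|\le|g_\theta|\mathbf 1_{\mathcal B}+C|\nu-\nu_0|(1+x_0^2).$$

For $\theta\in\mathcal C_{jl}$, Lemma 3 gives $|g_\theta|\le C\|g_\theta\|F_{e^{-j},l}(z,x_0)$ on $\mathcal B$, because $|x-x_0|$ and $|x^2-x_0^2|$ are bounded there. By (C.2), the envelope condition holds with $F=C(F_{e^{-j},l}+1+x_0^2)$. Its norm is bounded uniformly in $j,l$.

For $\theta\in\mathcal C_\infty$, we have $u\ge5\sqrt L$ and $|x|\le3\sqrt L$ on $\mathcal B$. Then (2.1) gives $|g_\theta|\le Cn^{-2}$ there, and $F=C(1+x_0^2)$ suffices.

On $\mathcal E_n$, the log-likelihood ratio equals $\sum_i\log\{1+f_\theta(Y_i,S_i)\}$. Lemma 4 completes the proof. ∎

### C.3 The alternative hypothesis

Under $P_\theta$, the difference $\ell_n(\theta)-\ell_n(\nu')$ has mean $n\,\mathrm{KL}(P_\theta\|P_{\nu'})$. By (A.1), (A.3) and Lemma 2, its deviation from that mean is at most
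$$O_P(\sqrt n)(\|g_\theta\|+|\nu-\nu'|)\le O_P(1)\{n\,\mathrm{KL}(P_\theta\|P_{\nu'})\}^{1/2},$$
simultaneously for all $\nu'\in V$. Therefore, whenever $nK(\theta_n)\to\infty$,
$$\ell_n(\theta_n)-\ell_n(\hat\nu)\ge\{1-o_P(1)\}\,nK(\theta_n).\tag{C.3}$$

*Proof of Theorem 2.* Outside $\mathcal C_\infty$ we have $|t|\le C\sqrt L$ and $\log(1/h)\le CL$. On $\Theta_1$ the second bound improves to $C\log L$. On $\Theta_2$ the first improves to $C$. Thus $\Theta_k$ is covered by $\mathcal C_\infty$ and at most $CL^{k/2}\log L$ cells.

Since $\ell_n(\hat\nu)\ge\ell_n(\nu_0)$, Lemma 5 and a union bound give
$$\sup_{\nu_0\in V}P_{\nu_0}(2\Lambda_{n,k}>\kappa'\log L)\le o(1)+C(\log L)L^{\{k-(1-3\eta)\kappa'\}/2}.$$
For $\kappa'>k$ and small $\eta$, this tends to zero. Together with (C.3), this proves (b) and the upper half of (a).

For the lower half, take $0<\kappa_1<\kappa_2<k$. By (C.3), the test $\mathbf 1\{2\Lambda_{n,k}>\kappa_1\log L\}$ has power tending to one uniformly over $\mathcal A_{n,k}(\kappa_2)$. Theorem 1 forces its rejection probability under each $P_\nu$ to tend to one as well. ∎

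*Proof of Theorem 3.* On $\mathcal C_{jl}$ we have $\operatorname{pen}(\theta)\ge\log\{(2+j)(2+|l|)\}-C$. Choose $\eta$ so that $p=(1-3\eta)(1+\varepsilon)>1$. For large $q$, Lemma 5 gives
$$P_{\nu_0}(\Lambda_n^*>q)\le o(1)+Ce^{-(1-3\eta)q}\sum_{j,l}\{(2+j)(2+|l|)\}^{-p}.$$
The sum is finite, so $q_\alpha$ exists. The power statement follows from (C.3).

If $nK(\theta)\ge1$, Proposition 1 gives $1/n\le Che^{-u_0^2/2}$. Hence $\log(1/h)\le L+C$ and $|t|\le|u_0|\le C\sqrt L$. In addition, $1/h\le CL$ on $\Theta_1$, and $|t|\le b$ on $\Theta_2$. These bounds give the last assertion. ∎

## Appendix D. Proofs for the score test

### D.1 A coupling

Generate null outcomes
$$Y_i^0=\mu+\tau e_i+S_i\big(\rho\delta_i+\sqrt{1-\rho^2}\,e_i'\big)$$
from independent standard normal variables $e_i,e_i',\delta_i$. Whenever $\delta_i\le-u(S_i)$, replace it by a fresh standard normal variable conditioned to exceed $-u(S_i)$. The resulting outcomes $Y_i=Y_i^0+\Delta_i$ have the Copas law. The replacement only increases $\delta_i$, so
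$$E(|\Delta_i|\mid S_i)=|\rho|S_i\lambda\{u(S_i)\}\le C\lambda(u_0),\qquad E|\Delta_i|=\beta(\theta).\tag{D.1}$$

Given everything except $e_i$, the two outcomes are normal with variance $\tau^2$ and means differing by $\Delta_i$. Hence $E_\nu|g_\theta|\le C\beta(\theta)$. Boundedness of $g_\theta$ and Hölder's inequality then give
$$K(\theta)\le C\beta(\theta),\qquad m(\theta)\le C\beta(\theta)^{3/4}.\tag{D.2}$$

### D.2 Proof of Theorem 4

*Step 1: the weights.* Condition on standard errors $s_1\ge\dots\ge s_n$ whose empirical variance is at least $c$. This condition holds with probability tending to one, both for the data and for each bootstrap sample.

The ratio in (2.3) is unchanged if we rescale $a_i=a_\gamma(s_i)$ so that $\sum_ia_i^2=1$. The $a_i$ are positive and nonincreasing, so $a_i\le i^{-1/2}$. For a fixed compact grid, $a_i\asymp n^{-1/2}$.

Put $w_i=(\tau^2+s_i^2)^{-1}$, let $\bar a$ be the $w$-weighted mean, and let $J^2=\sum_iw_i(a_i-\bar a)^2$. Then $\bar a\le Cn^{-1/2}$, and $J\asymp1$ by (A.5).

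Let $\xi_i$ be independent standard normal variables and $v_i$ bounded constants. Summation by parts gives
$$\Big|\sum_ia_iv_i\xi_i\Big|\le\max_j\frac{|\sum_{i\le j}v_i\xi_i|}{\sqrt j}\ \sum_i\frac{a_i}{\sqrt i}.$$
The first factor has mean at most $C\sqrt L$, and the second is at most $\sqrt{1+L}$. For a fixed compact grid, use instead the bound $a_1\max_j|\sum_{i\le j}v_i\xi_i|$. Thus
$$E\sup_\gamma\Big|\sum_ia_iv_i\xi_i\Big|\le C\omega_n,\tag{D.3}$$
where $\omega_n=L$ in general and $\omega_n=1$ for a fixed compact grid.

Define
$$M=\sup_\gamma J^{-1}\Big|\sum_iw_i^{1/2}(a_i-\bar a)\xi_i\Big|.$$
This is the absolute supremum of a centered Gaussian process with unit variances, and $EM\le C\omega_n$. For such a process, Chernozhukov et al. (2014, Corollary 2.1) prove that
$$\sup_qP(|M-q|\le\eta)\le4\eta(1+EM).\tag{D.4}$$

*Step 2: linearization.* Suppose
$$Y_i=\mu'+(\tau'^2+s_i^2)^{1/2}\xi_i+\Delta_i,$$
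where $\tau'^2-\tau^2$ and $\hat\tau^2-\tau^2$ are both $O_P(n^{-1/3})$. The constant $\mu'$ cancels from (2.3).

The ratios $\hat w_i/w_i$ are uniformly $1+O_P(n^{-1/3})$. Replacing $w$ by $\hat w$ therefore multiplies both $\bar a$ and $J^2=\min_q\sum_iw_i(a_i-q)^2$ by $1+O_P(n^{-1/3})$, uniformly in $\gamma$. Also, uniformly in $i$,
$$\hat w_i(\tau'^2+s_i^2)^{1/2}=w_i^{1/2}+\chi w_i^{3/2}+O_P(n^{-2/3}),$$
where $\chi=O_P(n^{-1/3})$ does not depend on $i$. Apply (D.3) to the first two terms and Cauchy–Schwarz to the remainder. This gives
$$|\sqrt{T_n}-M|\le O_P(n^{-1/6})+C\sup_\gamma\sum_i(a_i+n^{-1/2})|\Delta_i|.\tag{D.5}$$

*Step 3: blindness.* Under either blindness hypothesis, $\beta=o(n^{-1/2})$. By (A.4) and (D.2), $\hat\tau^2-\tau^2=O_P(n^{-3/8})$. So (D.5) applies to both coupled samples, with the same $M$.

By (D.1), the last term of (D.5) is $O_P(\sqrt n\,\beta)$ for a fixed compact grid and $O_P\{\sqrt n\,\lambda(u_0)\}$ in general. Thus $\sqrt{T_n}=M+o_P(1/\omega_n)$ in both experiments.

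Use the same resampled standard errors and the same standardized normal variables for the bootstrap in both experiments. Apply (A.4) to each bootstrap sample, and then (D.5) with $\Delta_i=0$ and $\tau'$ equal to the estimate from the original sample. The square root of each bootstrap statistic equals $M^*+O_P(n^{-1/6})$. Here $M^*$ is common to the two experiments and is independent of $M$ given the $S_i$.

By (D.4), each comparison of $T_n$ with a bootstrap statistic agrees with the comparison of $M$ with $M^*$, with probability tending to one. The two bootstrap p-values therefore coincide with probability tending to one.

*Step 4: consistency.* Let $\Gamma$ be fixed and compact, and suppose $\sqrt n\,\beta\to\infty$. Fix one grid point. For each possible value of $\hat\tau^2$, the signed square root of the ratio in (2.3) is a linear form in the $Y_i$. Its coefficient vector, and the derivative of that vector with respect to $\hat\tau^2$, have bounded Euclidean norms. By the fundamental theorem of calculus, the centered variables $Y_i-E(Y_i\mid S_i)$ contribute $O_P(1)$, uniformly over that value.

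By Lemma 1, the conditional means contribute, in absolute value, at least
$$cn^{-1/2}\sum_i|\rho|S_i\lambda\{u(S_i)\}=c\sqrt n\,\beta\{1+o_P(1)\}.$$
The equality holds because the summands are bounded and nonnegative, and $n\beta\to\infty$. Hence $T_n\to\infty$ in probability.

Conditionally on the data, apply (D.5) with $\tau=\tau'$ equal to the fitted value. It shows that every bootstrap statistic is $O_P(1)$. The p-value is therefore zero with probability tending to one. ∎

### D.3 Proofs of the corollaries

*Proof of Corollary 1.* The first assertion follows from (D.2) and Theorem 4(a). For the second, take $\rho=1$ and $u_0=0$, and let $\gamma_1\to\infty$. Proposition 1 gives $K\asymp1/\gamma_1$. Also $\beta\le C\int_0^\infty\lambda(\gamma_1z)\,dz\le C/\gamma_1$. Choose $\gamma_1=c/d_n$ with $c$ small, and apply Theorem 4(a). ∎

*Proof of Corollary 2.* The expected number of suppressed studies is $nE[1/\Phi\{u(S)\}-1]$. The integrand is at most $Cn^{\zeta-1}$, and it is of that order on $\{z\le1/u_0\}$. Since $u_0^2\sim2(1-\zeta)L$, the expected number is $n^{\zeta+o(1)}$.

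Here $h\asymp1/L$ and $|t|\asymp\sqrt L$. By Proposition 1, Lemma 2 and (A.1),
$$nD(\theta_n)\asymp nK(\theta_n)=n^{2(\zeta-\zeta^*)/(1+r_0^2)+o(1)}.$$
Pinsker's inequality gives (a), and Theorems 2 and 3 give (b). Finally $\lambda(u_0)=n^{\zeta-1+o(1)}$, so Theorem 4(b) gives (c). ∎
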